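# STABILITY OF OPTIMIZATION PROBLEMS WITH INFINITE SUMS UNDER A TWO-BLOCK QUALIFICATION CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Fenchel duality for the sum $f$ of an arbitrary family of convex functions, where $f$ is proper and the sum of the conjugates is finite at some weakly* summable family. Our main assumption is that the space is Fréchet, the functions are lower semicontinuous, and the classical core condition holds for every splitting of the index set into two blocks. We show that $f^*$ is then the exact infimal convolution of the conjugates and of the support function of the tail domain. This is the set of points at which the sum is finite after finitely many terms are deleted. Strong duality holds for all linear perturbations and all interior bounded finite-dimensional translations of the terms if and only if the affine hull of $\operatorname{dom} f$ lies in the quasi-interior of the closure of the tail domain. Both results also hold in any locally convex space if $f$ is finite and continuous at one point. Finally, a Banach space is reflexive if and only if the main assumption always gives zero duality gap on the interior of $\operatorname{dom} f^*$.

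**Key words.** infinite sum of convex functions, stability, zero duality gap, core condition, tail domain

**AMS subject classifications.** 90C46, 49N15, 46N10

## 1. Introduction

Let $X$ be a separated real locally convex space with dual $X^*$, and let $f=\sum_{i\in I}f_i$ be the unordered sum of a family of functions on $X$. For $x^*\in X^*$ we are concerned with the problem

$$(P_{x^*})\qquad \inf\ f(x)-\langle x^*,x\rangle\quad\text{s.t. } x\in X$$

and its dual

$$(D_{x^*})\qquad \sup\ -\sum_{i\in I}f_i^*(x_i^*)\quad\text{s.t. } \sum_{i\in I}^{(*)}x_i^*=x^*,$$

where $(*)$ indicates weak* summation. The problem is *stable* if the two values agree and the dual value is attained.

This dual was proposed by Li and Ng [10]. Luc and Volle [11] derived it by translating each $f_i$ separately. They characterized zero duality gap and stability by comparing $\operatorname{epi}f^*$ with $\sum^{(*)}_i\operatorname{epi}f_i^*$ [11, Theorem 3.5]. For lower semicontinuous convex data their criteria are closedness conditions on this infinite sum of epigraphs [11, Corollary 3.7]. They also proved the formula $\partial f(x)=\sum^{(*)}_i\partial f_i(x)$ at a common continuity point of $f$ and the $f_i$, under a further hypothesis on a well-ordered family of subsums [11, Theorem 5.3]. From it they deduced stability when these assumptions hold everywhere and $\operatorname{dom}f^*=\partial f(X)$.

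For countable families the subdifferential formula is due to Zheng [18] and to Vallée and Zălinescu [16]. Correa, Hantoute, and Pérez-Aros [3, Theorem 2] gave an exact formula for the $\epsilon$-subdifferential of a series, or of an integral on a Suslin space. It contains a term normal to $\operatorname{dom}f$, in the tradition of Rockafellar [13]. Each of these formulas assumes that $f$ has a point of continuity. Hantoute, Jourani, and Vicente-Pérez [6] reduce the $\epsilon$-subdifferential of an arbitrary sum to countable or finite subsums through limits and closures. Hantoute, Kruger, and López obtain fuzzy sum rules [7] and strong Lagrangian duality under a Slater condition [8]. A dual with finitely supported variables is studied in [5].

For two lower semicontinuous convex functions on a Banach space no continuity is needed. It suffices that $\mathbb R_+(\operatorname{dom}f_1-\operatorname{dom}f_2)$ be the whole space [14], or merely a closed subspace [1]. We give a counterpart of this theory for infinite sums of lower semicontinuous convex functions on a Fréchet space, under the standing assumptions of [11, Corollary 3.7]. We impose the two-function core condition on every splitting of $I$ into two blocks. No uniformity in the splitting is assumed, because the Nikodym boundedness theorem supplies it.

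The only remaining obstruction to stability then comes from the *tail domain* $D$, the set of points at which some cofinite subsum is finite. We prove that

$$\operatorname{epi}f^*=\sum_{i\in I}^{(*)}\operatorname{epi}f_i^*+\operatorname{epi}\sigma_D,$$

which computes the closure occurring in the criteria of [11]. Our main result, Theorem 4.1, concerns the primal condition that $\operatorname{aff}(\operatorname{dom}f)$ lie in the quasi-interior of $\overline D$. This condition is necessary and sufficient for stability at every $x^*$ and every interior bounded finite-dimensional translation. For the untranslated problems alone it is sufficient but not necessary.

The same proofs work in any locally convex space if $f$ is finite and continuous at one point. In that case the epigraph formula is a variant of [3, Theorem 2] for arbitrary index sets. It removes both the well-ordering hypothesis and the assumption $\operatorname{dom}f^*=\partial f(X)$ from the results of [11].

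Section 2 fixes the notation and recalls two tools from functional analysis. Section 3 computes $f^*$, and section 4 characterizes stability. Section 5 relates zero duality gap to reflexivity.

## 2. Preliminaries

We write $\mathcal N$ for the set of closed absolutely convex neighborhoods of $0$ in $X$. For a nonempty convex set $C\subset X$, the symbols $\delta_C$, $\sigma_C$, and $N_C(x)$ stand for its indicator function, support function, and normal cone at $x$. The quasi-interior $\operatorname{qi}\overline C$ consists of the points of $\overline C$ at which the normal cone is $\{0\}$. By the separation theorem,

$$x\in\operatorname{qi}\overline C\iff \langle s,x\rangle<\sigma_C(s)\ \text{ for all } s\in X^*\setminus\{0\}.\tag{2.1}$$

**A. Sums and the tail domain.** The index set $I\neq\emptyset$ is arbitrary, and $\mathcal I$ is the directed set of its finite subsets. As in [11], $\widehat W$ is the space of families $\xi=(x_i^*)_i$ in $X^*$ that are weakly* summable to an element of $X^*$. We denote this element by $S\xi$. Thus $\sum_i|\langle x_i^*,x\rangle|<+\infty$ and $\sum_i\langle x_i^*,x\rangle=\langle S\xi,x\rangle$ for all $x$. The sum $\sum_i^{(*)}A_i$ of subsets of $X^*$, or of $X^*\times\mathbb R$, is the set of sums of their weakly* summable selections.

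*Hypothesis* (H$_0$). The functions $f_i:X\to\mathbb R\cup\{+\infty\}$ are convex, there is $(a_i)_i\in\widehat W$ with $\sum_i|f_i^*(a_i)|<+\infty$, and $\operatorname{dom}f\ne\emptyset$.

For convex functions this is Hypothesis (H) of [11] together with the condition $\operatorname{dom}F^*\neq\emptyset$ used there. The existence of $(a_i)_i$ is necessary as soon as one dual problem has a finite value.

The functions

$$g_i:=f_i-a_i+f_i^*(a_i)\tag{2.2}$$

are nonnegative. Hence, for every $J\subset I$, the subsum $f_J:=\sum_{i\in J}f_i$ is a well-defined convex function with values in $\mathbb R\cup\{+\infty\}$, where $f_\emptyset=0$. Its domain decreases as $J$ increases. The *tail domain* is

$$D:=\bigcup_{J\in\mathcal I}\operatorname{dom}f_{I\setminus J}.$$

The definitions and the Fenchel–Young inequality give the following facts.

- (A1) $D$ is convex and contains $\operatorname{dom}f$. For $x\in D$ one has $\lim_{J\in\mathcal I}f_{I\setminus J}(x)=0$.
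- (A2) For $\xi\in\widehat W$, the sum $\Phi(\xi):=\sum_if_i^*(x_i^*)$ exists in $\mathbb R\cup\{+\infty\}$.
- (A3) For $\xi\in\widehat W$ and $s\in X^*$, one has $f^*(S\xi+s)\le\Phi(\xi)+\sigma_{\operatorname{dom}f}(s)\le\Phi(\xi)+\sigma_D(s)$.
- (A4) $\sum_i^{(*)}\operatorname{epi}f_i^*=\{(S\xi,r):\xi\in\widehat W,\ r\in\mathbb R,\ \Phi(\xi)\le r\}$.

**B. Translations.** Let $\mathbb B$ be the closed unit ball of $\ell^\infty(I)$, and let $1_J$ be the characteristic function of $J\subset I$. For $t\in\ell^\infty(I)$ and $u\in X$ put $t\otimes u:=(t_iu)_i$. The linear span $Z$ of these families consists of the bounded families that lie in a finite-dimensional subspace of $X$.

The sets

$$Z_V:=\operatorname{co}\{t\otimes u:t\in\mathbb B,\ u\in V\},\qquad V\in\mathcal N,$$

form a base of neighborhoods of $0$ for a locally convex topology on $Z$. For this topology $(t,u)\mapsto t\otimes u$ is continuous. If $y\in Z_V$, then $y_i\in V$ for all $i$.

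We use the restriction to $X\times Z$ of the perturbation function of [11], and its value function:

$$F(x,y):=\sum_{i\in I}f_i(x+y_i),\qquad v_{x^*}(y):=\inf_{x\in X}\{F(x,y)-\langle x^*,x\rangle\}.$$

Both are convex. The set $\Omega:=\{y\in Z:v_{x^*}(y)<+\infty\}$ does not depend on $x^*$. The elements of its algebraic interior $\operatorname{core}\Omega$ are the *interior translations*.

Let $(P^y_{x^*})$ be the problem $(P_{x^*})$ for the functions $f_i(\cdot+y_i)$. Its value is $v_{x^*}(y)$. Its dual maximizes $\langle\xi,y\rangle-\Phi(\xi)$ subject to $S\xi=x^*$, where $\langle\xi,y\rangle:=\sum_i\langle x_i^*,y_i\rangle$. Weak duality reads

$$\langle\xi,y\rangle-\Phi(\xi)\le v_{S\xi}(y)\qquad(\xi\in\widehat W,\ y\in Z).\tag{2.3}$$

In particular, a problem with value $-\infty$ is stable.

Suppose we replace $f_i$ by the function $g_i$ of (2.2), $x_i^*$ by $x_i^*-a_i$, and $x^*$ by $x^*-\sum^{(*)}_ia_i$. Then the primal and dual objectives of $(P^y_{x^*})$ change by the same finite constant, and the sets $\operatorname{dom}f_J$, $D$, and $\Omega$ do not change. Our hypotheses and conclusions are unaffected, so *in proofs we may assume that $f_i\ge0$ for all $i$*. Nonnegative convex functions with a proper sum always satisfy (H$_0$), with $a_i=0$.

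**C. Two tools.** We shall use the following published results.

- (C1) *Nikodym boundedness theorem* [4, Theorem I.3.1]. If a set of bounded finitely additive real measures on a $\sigma$-algebra is bounded at each member of the $\sigma$-algebra, then it is bounded in variation norm.
- (C2) *Simons' inequality* [15]. Let $(\gamma_n)$ be a uniformly bounded sequence of real functions on a nonempty set $T$. Suppose that $\sum_n\lambda_n\gamma_n$ attains its supremum on $T$ whenever $\lambda_n\ge0$ and $\sum_n\lambda_n=1$. Then
$$\inf\Big\{\sup_T\gamma:\gamma\in\operatorname{co}\{\gamma_n:n\ge1\}\Big\}\le\sup_{t\in T}\limsup_n\gamma_n(t).$$

The dual of $\ell^\infty(I)$ is the space of bounded finitely additive measures on the subsets of $I$. Applying (C1) to a polar set and using the bipolar theorem, we obtain the form that we need.

- (C3) A closed convex subset of $\ell^\infty(I)$ that contains $0$ and absorbs $\pm1_J$ for every $J\subset I$ is a neighborhood of $0$.

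## 3. The conjugate of an infinite sum

We work under either of two qualification conditions.

*Hypothesis* (Q1). $X$ is a Fréchet space, the $f_i$ are lower semicontinuous, and

$$\mathbb R_+(\operatorname{dom}f_J-\operatorname{dom}f_{I\setminus J})=X\quad\text{for every }J\subset I.\tag{3.1}$$

*Hypothesis* (Q2). $f$ is finite and continuous at some point.

The difference in (3.1) contains $\operatorname{dom}f-\operatorname{dom}f$. Hence (3.1) holds whenever $\operatorname{aff}(\operatorname{dom}f)=X$, for instance when $f$ is finite on the positive cone of a Banach lattice.

The first lemma turns (3.1) into a uniform estimate. Its second step is the successive approximation argument from the Robinson–Ursescu theorem (see [17, section 1.3]).

**LEMMA 3.1.** *Assume* (H$_0$), $f_i\ge0$, *and* (Q1) *or* (Q2). *There are $x_0\in\operatorname{dom}f$ and $M\in\mathbb R$ such that, for every $U\in\mathcal N$, the set*

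$$\Omega_U:=\{y\in Z:F(x,y)\le M\text{ for some }x\in x_0+U\}$$

*contains $Z_V$ for some $V\in\mathcal N$.*

*Proof.* Under (Q2), choose $x_0$, $m\in\mathbb R$, and $V\in\mathcal N$ with $f\le m$ on $x_0+V$. For $t\in\mathbb B$ and $u\in V$, convexity and nonnegativity give

$$f_i(x_0+t_iu)\le f_i(x_0+u)+f_i(x_0-u).$$

Thus $F(x_0,\cdot)\le 2m$ on $Z_V$, and $M=2m$ works.

Assume (Q1). After a translation we may take $x_0=0\in\operatorname{dom}f$. Put $M:=f(0)+1$. Each $\Omega_U$ is convex and contains $0$.

*Claim 1 ($\overline{\Omega_U}$ contains some $Z_V$).* Let $J\subset I$ and $u\in X$. By (3.1) there are $\epsilon>0$ and $q\in\operatorname{dom}f_{I\setminus J}$ with $q+\epsilon u\in\operatorname{dom}f_J$. This means that $F(q,\epsilon1_J\otimes u)<+\infty$. For small $\theta>0$ we have $\theta q\in U$ and, by convexity, $F(\theta q,\theta\epsilon1_J\otimes u)\le M$. Hence $\Omega_U$ absorbs $1_J\otimes u$, and likewise $-1_J\otimes u$.

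By (C3), for each $u$ the set $\{t:t\otimes u\in\overline{\Omega_U}\}$ is a neighborhood of $0$ in $\ell^\infty(I)$. Therefore

$$V:=\{u\in X:t\otimes u\in\overline{\Omega_U}\text{ for all }t\in\mathbb B\}$$

is absorbing. It is also closed and absolutely convex. Since $X$ is barrelled, $V\in\mathcal N$, and $Z_V\subset\overline{\Omega_U}$.

*Claim 2 (the closure can be removed).* Choose a decreasing base $(U_n)_{n\ge1}\subset\mathcal N$ of neighborhoods of $0$ with $U_1\subset U$. By Claim 1 there are $V_n\in\mathcal N$ with $V_n\subset U_n$ and $Z_{V_n}\subset\overline{\Omega_{U_n}}$.

Let $y\in\frac12Z_{V_1}$ and put $w^0:=y$. Given $w^{n-1}\in\frac12Z_{V_n}$, choose $y^n\in\Omega_{U_n}$ such that

$$w^n:=2w^{n-1}-y^n\in\tfrac12Z_{V_{n+1}}.$$

Then $y-\sum_{k\le n}2^{-k}y^k=2^{-n}w^n$, so $y_i=\sum_k2^{-k}y_i^k$ for every $i$.

Pick $x^k\in U_k$ with $F(x^k,y^k)\le M$. By completeness, $\sum_k2^{-k}x^k$ converges to some $x\in U$. By convexity and $F(0,0)\le M$, we have $F\le M$ at every partial sum of $\sum_k2^{-k}(x^k,y^k)$. Since the $f_i$ are nonnegative and lower semicontinuous, it follows that $\sum_{i\in J}f_i(x+y_i)\le M$ for each $J\in\mathcal I$. Thus $F(x,y)\le M$, and $Z_{V_1/2}\subset\Omega_U$. □

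Taking $U=\{x:|\langle s,x\rangle|\le1\}$, we obtain under the assumptions of the lemma:

$$\text{for each } s\in X^* \text{ there is } V\in\mathcal N \text{ such that every } v_{\rho s},\ \rho>0, \text{ is bounded above on } Z_V.\tag{3.2}$$

In particular $0\in\operatorname{core}\Omega$. Conversely, testing $0\in\operatorname{core}\Omega$ in the directions $1_J\otimes u$ gives (3.1). So, for lower semicontinuous functions on a Fréchet space satisfying (H$_0$), condition (3.1) is equivalent to $0\in\operatorname{core}\Omega$.

**LEMMA 3.2.** *Assume* (H$_0$) *and $f_i\ge0$. If $v_{x^*}$ is bounded above on some $Z_V$, then*

$$f^*(x^*)=\min\{\Phi(\xi)+\sigma_D(s):\xi\in\widehat W,\ s\in X^*,\ S\xi+s=x^*\}.\tag{3.3}$$

*If moreover $f^*(x^*)<+\infty$, every minimizing pair satisfies $\sigma_{\operatorname{dom}f}(s)=\sigma_D(s)<+\infty$.*

*Proof.* By (A3) we may suppose that $v_{x^*}(0)=-f^*(x^*)$ is finite. The convex function $v_{x^*}$ is then continuous at $0$, so it has a subgradient $\Lambda$ there. This functional is bounded above on $Z_V$ by some constant $c$.

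Define linear forms $x_i^*$ by $\langle x_i^*,u\rangle:=\Lambda(1_{\{i\}}\otimes u)$. For $J\in\mathcal I$ and $u\in V$, a suitable choice of signs $t$ supported on $J$ gives

$$\sum_{i\in J}|\langle x_i^*,u\rangle|=\Lambda(t\otimes u)\le c.$$

Hence the $x_i^*$ and their pointwise sum are continuous, that is, $\xi:=(x_i^*)_i\in\widehat W$. Put $s:=x^*-S\xi$.

Let $x\in D$, $J\in\mathcal I$, and $z_i\in X$ for $i\in J$. The subgradient inequality at $y=\sum_{i\in J}1_{\{i\}}\otimes(z_i-x)$ yields

$$-f^*(x^*)+\sum_{i\in J}\langle x_i^*,z_i-x\rangle\le\sum_{i\in J}f_i(z_i)+f_{I\setminus J}(x)-\langle x^*,x\rangle.$$

Taking suprema over the $z_i$, we get

$$\sum_{i\in J}f_i^*(x_i^*)+\Big\langle x^*-\sum_{i\in J}x_i^*,x\Big\rangle\le f^*(x^*)+f_{I\setminus J}(x).$$

By (A1) and (A2), passing to the limit along $\mathcal I$ gives $\Phi(\xi)+\langle s,x\rangle\le f^*(x^*)$. Thus $\Phi(\xi)+\sigma_D(s)\le f^*(x^*)$. Both assertions now follow from (A3). □

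**THEOREM 3.3.** *Assume* (H$_0$) *and either* (Q1) *or* (Q2). *Then* (3.3) *holds for every $x^*\in X^*$. Consequently,*

$$\operatorname{epi}f^*=\sum_{i\in I}^{(*)}\operatorname{epi}f_i^*+\operatorname{epi}\sigma_D,\tag{3.4}$$

$$\partial f(x)=\sum_{i\in I}^{(*)}\partial f_i(x)+N_D(x)\qquad\text{for all }x\in\operatorname{dom}f.\tag{3.5}$$

*Proof.* Formula (3.3) follows from (3.2) and Lemma 3.2. Together with (A4) it gives (3.4).

In (3.5) the inclusion $\supset$ is obtained by summing subgradient inequalities. Conversely, let $x^*\in\partial f(x)$ and let $(\xi,s)$ attain the minimum in (3.3). Then

$$0=\sum_{i\in I}\big[f_i^*(x_i^*)+f_i(x)-\langle x_i^*,x\rangle\big]+\big[\sigma_D(s)-\langle s,x\rangle\big].$$

Each bracket is nonnegative and hence zero. So $x_i^*\in\partial f_i(x)$ for all $i$, and $s\in N_D(x)$. □

Attouch and Brezis [1] allow the cone in (3.1) to be a closed subspace. For infinite sums this relaxation meets a linear obstruction, which can be identified exactly when the subspace is the same for all splittings.

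**PROPOSITION 3.4.** *Let $L$ be a closed subspace of a Banach space $X$, and let $I=\mathbb N$. The following statements are equivalent.*

(i) *Formula* (3.3) *holds for all $x^*$ whenever the $f_i$ are lower semicontinuous, satisfy* (H$_0$), *and $\mathbb R_+(\operatorname{dom}f_J-\operatorname{dom}f_{I\setminus J})=L$ for all $J\neq\emptyset,I$.*

(ii) *Every bounded linear operator from $L$ into $\ell^1$ has a bounded linear extension to $X$.*

*Proof.* By the closed graph theorem, the weakly* summable sequences in the dual of a Banach space are the coordinate sequences of the bounded operators from that space into $\ell^1$.

Assume (ii). We may suppose that $f_i\ge0$ and $0\in\operatorname{dom}f$. Then $\operatorname{dom}f_i\subset L$ for all $i$, and so $D\subset L$. Hence $f^*$, $f_i^*$, and $\sigma_D$ depend only on restrictions to $L$. Apply Theorem 3.3 on $L$ and extend the resulting sequence of functionals by (ii). This gives (3.3) on $X$.

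Assume (i), and let $b_i\in L^*$ be the coordinates of a bounded operator $L\to\ell^1$. Put $f_i:=\max\{b_i+2^{-i},0\}$ on $L$ and $f_i:=+\infty$ elsewhere. This family meets the requirements of (i). A Hahn–Banach extension $x^*$ of $\sum_ib_i$ belongs to $\partial f(0)$. As in the proof of (3.5), formula (3.3) gives $(x_i^*)_i\in\widehat W$ with $x_i^*\in\partial f_i(0)$. Since $f_i|_L$ is affine near $0$, we have $x_i^*|_L=b_i$. This is the required extension. □

Statement (ii) holds if $L$ is complemented. By Maurey's extension theorem [12], it holds for every $L$ if $X$ has type 2. It fails for a copy of $\ell^1$ in $\ell^\infty$, since such a copy is never complemented.

## 4. Stability

We now determine when the vector $s$ in (3.3) can be taken to be zero, simultaneously for all $x^*$ and all interior translations. The necessity proof exploits attainment in $\ell^1(I)$. This idea has a precedent in the use of James' theorem for risk measures in [9].

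**THEOREM 4.1.** *Assume* (H$_0$) *and either* (Q1) *or* (Q2). *The following statements are equivalent.*

(i) $\operatorname{aff}(\operatorname{dom}f)\subset\operatorname{qi}\overline D$.

(ii) *$(P^y_{x^*})$ is stable for every $x^*\in X^*$ and every $y\in\operatorname{core}\Omega$.*

(iii) *$(P^y_{x^*})$ is stable for every $x^*\in X^*$ and every $y\in\operatorname{core}\Omega$ of the form $t\otimes u$.*

*They imply that $(P_{x^*})$ is stable for every $x^*$. They hold if $D$ is dense in $X$, and they are equivalent to the density of $D$ when $\operatorname{aff}(\operatorname{dom}f)=X$.*

*Proof.* We assume $f_i\geq 0$. The final assertions follow from the equivalence and from $0\in\operatorname{core}\Omega$. The implication (ii)⇒(iii) is trivial. By (2.1), statement (i) can be written as follows:

$$\text{every } s\ne0 \text{ with } \sigma_D(s)<+\infty \text{ is constant on } \operatorname{dom}f, \text{ with value less than } \sigma_D(s).\tag{4.1}$$

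*(i)⇒(ii).* Let $y\in\operatorname{core}\Omega$. Write $y=ry'$ with $0<r<1$ and $y'\in\Omega$, and choose $x'$ with $F(x',y')<+\infty$. Let $f^y$ and $D^y$ be the sum and the tail domain of the translated family.

We may suppose that $v_{x^*}(y)$ is finite. By (3.2) and convexity, $v_{x^*}$ is bounded above on $y+(1-r)Z_V$ for some $V$. So Lemma 3.2 applies to the translated family. It gives a minimizing pair $(\xi,s)$ with

$$\sigma_{\operatorname{dom}f^y}(s)=\sigma_{D^y}(s)<+\infty.\tag{4.2}$$

It suffices to show that $s=0$.

Since $0\in\operatorname{core}\Omega$, there are $\epsilon>0$ and $x''$ with $F(x'',-\epsilon y)<+\infty$. Put $\theta:=\epsilon/(1+\epsilon)$. Convexity of the $f_i$ gives

$$rx'+(1-r)D\subset D^y,\qquad rx'+(1-r)\operatorname{dom}f\subset\operatorname{dom}f^y,\qquad \theta\operatorname{dom}f^y+(1-\theta)x''\subset\operatorname{dom}f.$$

Suppose that $s\ne0$. The first inclusion gives $\sigma_D(s)<+\infty$. By (4.1), $s$ takes a constant value $c<\sigma_D(s)$ on $\operatorname{dom}f$. By the third inclusion, $s$ is also constant on $\operatorname{dom}f^y$. The first two inclusions now give

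$$\sigma_{\operatorname{dom}f^y}(s)=r\langle s,x'\rangle+(1-r)c<r\langle s,x'\rangle+(1-r)\sigma_D(s)\le\sigma_{D^y}(s).$$

This contradicts (4.2).

*(iii)⇒(i).* Assume (iii), and suppose that (4.1) fails for some $s\neq0$ with $\sigma:=\sigma_D(s)<+\infty$. Fix $V$ as in (3.2) for this $s$.

*Step 1 (choice of a direction).* We find $x_1\in\operatorname{dom}f$, $u\in X$, $J_0\in\mathcal I$, and $\eta>0$ with two properties. The first is

$$\langle s,x_1+u\rangle>\sigma.\tag{4.3}$$

The second is that every $v_{\rho s}$, $\rho>0$, is bounded above on $\{t\otimes u:t\in T\}+\eta Z_V$, where

$$T:=\{t\in[0,1]^I:t=0\text{ on }J_0\}.$$

If $s$ is constant on $\operatorname{dom}f$, then its value there is $\sigma$. In this case take any $x_1\in\operatorname{dom}f$, any $u\in\frac12V$ with $\langle s,u\rangle>0$, $J_0=\emptyset$, and $\eta=\frac12$.

Otherwise choose $x_1,x_2\in\operatorname{dom}f$ with $\langle s,x_1-x_2\rangle>0$, and then $d\in D$ with $\langle s,x_1+d-x_2\rangle>\sigma$. For $r\in(0,1)$ close to $1$, the vector $u:=r(d-x_2)$ satisfies (4.3). Choose $J_0\in\mathcal I$ with $d\in\operatorname{dom}f_{I\setminus J_0}$. For $t\in T$,

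$$F(x_2,t\otimes(d-x_2))\le f(x_2)+f_{I\setminus J_0}(d)<+\infty.$$

By convexity, the second property holds with $\eta=1-r$.

*Step 2 (a jump of the value function).* By (4.3) we can fix $\rho>0$ so large that $\rho(\langle s,x_1+u\rangle-\sigma)>f(x_1)$. Put

$$x^*:=\rho s,\qquad \beta:=\rho(\langle s,u\rangle-\sigma),\qquad G(t):=v_{x^*}(t\otimes u)\quad(t\in\ell^\infty(I)).$$

Then

$$-\rho\sigma\le G(0)\le f(x_1)-\rho\langle s,x_1\rangle<\beta.\tag{4.4}$$

If $t=1$ outside a finite set and $F(x,t\otimes u)<+\infty$, then $x+u\in D$, so $\langle s,x\rangle\le\sigma-\langle s,u\rangle$. Since $F\ge0$, we conclude that

$$G(t)\ge\beta\quad\text{whenever } t=1 \text{ outside a finite set}.\tag{4.5}$$

By Step 1 there are $\epsilon>0$ and $K\in\mathbb R$ with $G\le K$ on $T+\epsilon\mathbb B$. For $t\in T$, convexity on the segment $[-\epsilon t,t]$ gives $(1+\epsilon)G(0)\le\epsilon G(t)+K$. So $G$ is bounded on $T$.

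*Step 3 (dual solutions).* Let $t\in T$. By Step 1, $t\otimes u\in\operatorname{core}\Omega$, so $(P^{t\otimes u}_{x^*})$ is stable. Let $\xi^t=(x_i^*)_i$ be a dual solution. Define $\mu^t:=(\langle x_i^*,u\rangle)_i\in\ell^1(I)$ and

$$h_t(\tau):=\sum_{i\in I}\mu_i^t\tau_i-\Phi(\xi^t)\qquad(\tau\in\ell^\infty(I)).$$

By (2.3), $h_t\le G$, and stability gives $h_t(t)=G(t)$. Evaluating $h_t$ at $t+\epsilon\operatorname{sign}\mu^t$ gives

$$\epsilon\|\mu^t\|_1\le K-\inf_TG.$$

Thus the functions $h_t$ are uniformly bounded on $T$. Moreover $G=\max_{t\in T}h_t$ on $T$, so $G$ is Lipschitz on $T$.

*Step 4 (reduction to countably many indices).* For a countable set $C$ with $J_0\subset C\subset I$, let $R(C)$ be the set of rational-valued $t\in T$ that equal $1$ outside a finite subset of $C$. The set $R(C)$ is countable, and each $\mu^t$ has countable support. Define

$$C_0:=J_0,\qquad C_{k+1}:=C_k\cup\bigcup_{t\in R(C_k)}\operatorname{supp}\mu^t,\qquad C:=\bigcup_kC_k.$$

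Then $C$ is countable, and $\operatorname{supp}\mu^t\subset C$ for all $t\in R(C)$. For these $t$, (4.5) gives

$$G(t1_C)\ge h_t(t1_C)=h_t(t)=G(t)\ge\beta.$$

Choose finite sets $J_0\subset J_1\subset\cdots$ with union $C$, and put $\tau_n:=1_{C\setminus J_n}\in T$. Every rational convex combination of the $\tau_n$ has the form $t1_C$ with $t\in R(C)$. By continuity,

$$G\ge\beta\quad\text{on }\operatorname{co}\{\tau_n:n\ge1\}.\tag{4.6}$$

*Step 5 (conclusion).* Consider the uniformly bounded functions $\gamma_n(t):=h_t(\tau_n)$ on $T$. Let $\lambda_n\ge0$ with $\sum_n\lambda_n=1$, and put $\tau:=\sum_n\lambda_n\tau_n\in T$. Then $\sum_n\lambda_n\gamma_n(t)=h_t(\tau)$. This function of $t$ attains its supremum $G(\tau)$ at $t=\tau$, so (C2) applies.

Since $\mu^t\in\ell^1(I)$ and $\tau_n\to0$ pointwise and boundedly, $\gamma_n(t)\to h_t(0)\le G(0)$ for each $t\in T$. Hence (C2) and (4.6) give $\beta\le G(0)$, which contradicts (4.4). □

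The first corollary gives the conclusions of [11, Theorem 5.3 and Corollary 5.4] without Hypothesis (H″) of that paper and without the assumption $\operatorname{dom}f^*=\partial f(X)$.

**COROLLARY 4.2.** *Let $f=\sum_if_i$ exist in $\overline{\mathbb R}$ at every point. Assume that $f$ and all $f_i$ are convex and continuous at some $x_0\in f^{-1}(\mathbb R)$. Then $\partial f(x)=\sum_i^{(*)}\partial f_i(x)$ for every $x\in\operatorname{dom}f\cap\operatorname{int}D$, and in particular for $x=x_0$. If $D=X$, for instance if $f$ is real-valued, then $(P_{x^*})$ is stable for every $x^*$ and $\operatorname{epi}f^*=\sum_i^{(*)}\operatorname{epi}f_i^*$.*

*Proof.* Choose $a_i\in\partial f_i(x_0)$. Under the present assumptions every such selection belongs to $\widehat W$ [11, Lemma 5.1]. The numbers $f_i^*(a_i)=\langle a_i,x_0\rangle-f_i(x_0)$ are summable, so (H$_0$) and (Q2) hold. Apply Theorems 3.3 and 4.1. □

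The normal summability asserted in [11, Theorem 5.3] also follows at $x_0$. Its other two requirements are [11, Lemmas 5.1 and 5.2], which do not use (H″).

The next corollary concerns the nonconvex setting of [11, Theorem 3.5]. Under conditions on the domains, it replaces both epigraphical criteria of that theorem by one primal equality.

**COROLLARY 4.3.** *Let $X$ be a Fréchet space, and let the $f_i$ satisfy* (H$_0$) *except possibly for convexity. Assume that $\operatorname{co}D$ is dense and that $\mathbb R_+(\operatorname{co}\operatorname{dom}f_J-\operatorname{co}\operatorname{dom}f_{I\setminus J})=X$ for all $J\subset I$. Then $\sum_i^{(*)}\operatorname{epi}f_i^*$ is weakly\* closed, and for every $x^*$*

$$\max(D_{x^*})=\inf_{x\in X}\Big\{\sum_{i\in I}f_i^{**}(x)-\langle x^*,x\rangle\Big\}.$$

*Thus zero duality gap and stability of $(P_{x^*})$ are each equivalent to the equality of this infimum with $\inf(P_{x^*})$.*

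*Proof.* The functions $f_i^{**}\le f_i$ have the same conjugates as the $f_i$. They satisfy (H$_0$) and (Q1), and their tail domain is dense. Apply (3.4) and Theorem 4.1 to them. □

*Example 4.4 (no continuity).* Let $X=\ell^1$ and $I=\mathbb N$. Put

$$f_i(x):=(\sqrt{x_i}-\sqrt{x_{i+1}})^2\quad\text{if } x_i,x_{i+1}\ge0,$$

and $f_i(x):=+\infty$ otherwise. These functions are nonnegative, convex, and lower semicontinuous. The domain of $f$ is the positive cone, so (Q1) holds. The set $D$ contains all finitely supported vectors and is therefore dense. Hence $(P_{x^*})$ is stable for every $x^*\in\ell^\infty$, although the domain of every cofinite subsum has empty interior.

*Example 4.5 (the role of translations).* Let $X=\mathbb R$ and $I=\mathbb N$. For $f_i=\delta_{(-\infty,0]}$ we have $D=(-\infty,0]$, so condition (i) of Theorem 4.1 fails. Nevertheless every untranslated problem is stable. The interior translation $y_i=-1/i$ produces the family $\delta_{(-\infty,1/i]}$. At $x^*=1$ its dual maximizes $-\sum_ix_i^*/i$ over $x_i^*\ge0$ with $\sum_ix_i^*=1$, and the value $0$ is not attained.

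On the other hand, take $f_1=\delta_{\{0\}}$ and $f_i=\delta_{[-1,1]}$ for $i\ge2$. Then (Q1) and (i) hold, while $D=[-1,1]$ is not dense.

## 5. Zero duality gap

In reflexive spaces no condition on $D$ is needed for equality of the values at interior points of $\operatorname{dom}f^*$. The proof uses Lifšic's argument for ideally convex sets (see [17, sections 1.2 and 1.3]). For the converse, compare the gaps caused by nonreflexivity in the biconjugate relaxations of [2].

**THEOREM 5.1.** *For a Banach space $X$ the following statements are equivalent.*

(i) *$X$ is reflexive.*

(ii) *For every family satisfying* (H$_0$) *and* (Q1), *the problem $(P_{x^*})$ has zero duality gap for every $x^*$ in the norm interior of $\operatorname{dom}f^*$.*

*Proof.* Assume (i) and $f_i\ge0$, and put $A:=\sum_i^{(*)}\operatorname{epi}f_i^*$. For lower semicontinuous functions satisfying (H$_0$), the weak* closure of $A$ is $\operatorname{epi}f^*$ [11, Lemma 3.6]. Since $A$ is convex and $X$ is reflexive, this is also the norm closure of $A$.

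We claim that $\sum_{n\ge1}2^{-n}p_n\in A$ for every bounded sequence $p_n=(z_n^*,r_n)$ in $A$. By (A4), choose $\xi^n=(x^*_{n,i})_i$ with $S\xi^n=z_n^*$ and $\Phi(\xi^n)\le r_n$. Apply Lemma 3.1 with $U$ the unit ball. By (2.3),

$$\langle\xi^n,y\rangle\le r_n+M+\|z_n^*\|(\|x_0\|+1)\qquad(y\in Z_V).$$

Hence $\sum_i|\langle x^*_{n,i},u\rangle|\le c\|u\|$ for all $u$, with $c$ independent of $n$.

Put $x_i^*:=\sum_n2^{-n}x^*_{n,i}$. By Fubini's theorem, $\xi:=(x_i^*)_i\in\widehat W$ and $S\xi=\sum_n2^{-n}z_n^*$. The functions $\varphi_i:=f_i^*-\langle\cdot,x_0\rangle+f_i(x_0)$ are nonnegative, convex, and lower semicontinuous, so

$$\varphi_i(x_i^*)\le\sum_n2^{-n}\varphi_i(x^*_{n,i}).$$

Summing over $i$ by Tonelli's theorem gives $\Phi(\xi)\le\sum_n2^{-n}r_n$. This proves the claim.

Let $x^*\in\operatorname{int}\operatorname{dom}f^*$ and $\epsilon>0$. Since $f^*$ is norm continuous at $x^*$, the closure of $A$ contains a ball of some radius $2\kappa$ about $p:=(x^*,f^*(x^*)+\epsilon)$. Starting from $q_0=0$, choose $p_n\in A$ successively so that

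$$q_n:=p+2q_{n-1}-p_n\quad\text{satisfies}\quad\|q_n\|<\kappa.$$

Then $(p_n)$ is bounded and $\sum_{k\le n}2^{-k}(p-p_k)=2^{-n}q_n\to0$. By the claim, $p\in A$. Thus $\sup(D_{x^*})\ge-f^*(x^*)-\epsilon$, and (ii) follows.

Now suppose that $X$ is not reflexive, and pick $x^{**}\in X^{**}\setminus X$. Let $I$ be the unit sphere of $H:=\ker x^{**}$. For $b\in I$ let $f_b$ be the indicator function of $\{x:\langle b,x\rangle\le1\}$. We have

$$\sup_{b\in I}\langle b,x\rangle=\operatorname{dist}(x,\mathbb Rx^{**}).$$

This is an equivalent norm on $X$, because $X$ is closed in $X^{**}$ and does not contain $x^{**}$. So $f$ is the indicator function of a bounded neighborhood of $0$. Hence (H$_0$) and (Q1) hold, and $\operatorname{dom}f^*=X^*$.

The conjugate $f_b^*$ equals the norm on $\mathbb R_+b$ and is $+\infty$ elsewhere. If $\Phi(\xi)<+\infty$, then $\xi$ is an absolutely summable family in $H$, and so $S\xi\in H$. For $x^*\notin H$ the dual value is therefore $-\infty$, while the primal value is finite. □

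The translated family in Example 4.5 shows that zero duality gap cannot be replaced by stability in Theorem 5.1. The last example shows that in Theorems 3.3, 4.1, and 5.1 it is not enough to require (3.1) for finite and cofinite sets $J$.

*Example 5.2.* Let $(e_i)$ be a conditional Schauder basis of $X=\ell^2$, with coordinate functionals $e_i^*$, and let $f_i:=\delta_{\ker e_i^*}$. Then $f=\delta_{\{0\}}$, $f^*=0$, and $D=\operatorname{span}\{e_i\}$ is dense. The coordinate projections show that (3.1) holds for finite and cofinite $J$.

If $\Phi(\xi)<+\infty$ and $S\xi=x^*$, then $x_i^*=\langle x^*,e_i\rangle e_i^*$. Consequently

$$\sum_i|\langle x^*,e_i\rangle\langle e_i^*,x\rangle|<+\infty\quad\text{for all }x\in X.$$

If this held for every $x^*$, the uniform boundedness principle would bound all finite coordinate projections uniformly, and the basis would be unconditional. Hence for some $x^*$ the primal value is $0$ and the dual value is $-\infty$.

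## REFERENCES

[1] H. Attouch and H. Brezis, *Duality for the sum of convex functions in general Banach spaces*, in Aspects of Mathematics and Its Applications, North-Holland, Amsterdam, 1986, pp. 125–133.

[2] R. Correa, A. Hantoute, and M. A. López, *Relaxation in infinite convex programming under Slater-type regularity conditions*, arXiv:2602.05457, 2026.

[3] R. Correa, A. Hantoute, and P. Pérez-Aros, *Characterizations of the subdifferential of convex integral functions under qualification conditions*, arXiv:1804.10705, 2018.

[4] J. Diestel and J. J. Uhl, Jr., *Vector Measures*, AMS, Providence, RI, 1977.

[5] N. Dinh, M. A. Goberna, and M. Volle, *Duality for the robust sum of functions*, arXiv:1811.02522, 2018.

[6] A. Hantoute, A. Jourani, and J. Vicente-Pérez, *Lebesgue infinite sums of convex functions: Subdifferential calculus*, J. Convex Anal., 30 (2023), pp. 1053–1072.

[7] A. Hantoute, A. Y. Kruger, and M. A. López, *Optimality conditions and subdifferential calculus for infinite sums of functions*, arXiv:2409.00573, 2024.

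[8] A. Hantoute, A. Y. Kruger, and M. A. López, *Strong duality in infinite convex optimization*, arXiv:2507.04217, 2025.

[9] E. Jouini, W. Schachermayer, and N. Touzi, *Law invariant risk measures have the Fatou property*, Adv. Math. Econ., 9 (2006), pp. 49–71.

[10] G. Y. Li and K. F. Ng, *On extension of Fenchel duality and its application*, SIAM J. Optim., 19 (2008), pp. 1489–1509.

[11] D. T. Luc and M. Volle, *Duality for optimization problems with infinite sums*, SIAM J. Optim., 29 (2019), pp. 1819–1843.

[12] B. Maurey, *Un théorème de prolongement*, C. R. Acad. Sci. Paris Sér. A, 279 (1974), pp. 329–332.

[13] R. T. Rockafellar, *Integrals which are convex functionals, II*, Pacific J. Math., 39 (1971), pp. 439–469.

[14] R. T. Rockafellar, *Conjugate Duality and Optimization*, SIAM, Philadelphia, 1974.

[15] S. Simons, *A convergence theorem with boundary*, Pacific J. Math., 40 (1972), pp. 703–708.

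[16] C. Vallée and C. Zălinescu, *Series of convex functions: Subdifferential, conjugate and applications to entropy minimization*, J. Convex Anal., 23 (2016), pp. 1137–1160.

[17] C. Zălinescu, *Convex Analysis in General Vector Spaces*, World Scientific, River Edge, NJ, 2002.

[18] X. Y. Zheng, *A series of convex functions on a Banach space*, Acta Math. Sin. (Engl. Ser.), 14 (1998), pp. 77–84.
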